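\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\RD}{\mathbb{RD}}
\newcommand{\Loss}{\mathbb{L}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{formulation}{Problem Formulation}
\newtheorem{definition}{Definition}

\begin{document}

\title{Convex Fair Classification: Price, Size, and the\\ Optimality of the Constraint-free Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair classifiers are often trained by replacing demographic parity with a convex constraint. Particular replacements are known to fail, which leaves the possibility that better constraints on better features would succeed. In this paper, we determine the worst-case price of a convex fairness guarantee. We allow every feature map, randomized or not, and every convex feasible set, both designed from the joint law of the features and the sensitive attribute. The price is the surrogate loss incurred on labels that an exactly fair linear classifier predicts perfectly. A naive baseline overwrites randomly chosen records until the constraint-free criterion of Zhang, Wu, and Wu holds, and then trains without constraints. We prove that, on explicit populations in $\R^d$, no formulation with $d^{o(\log d/\log\log d)}$ features improves on this baseline by any constant, at any fairness threshold. With enough features the price is zero. For deterministic features the lower bound also covers convex penalties, where only the output must be fair. For quadratic classifiers on $n$ bits, threshold and price $\eps$ take $n^{\widetilde\Theta(1/\eps^2)}$ features for large $n$, and $2^{\Theta(n)}$ features at $\eps=n^{-1/2}$. All bounds are unconditional.
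\end{abstract}

\section{Introduction}
A standard way to learn a fair classifier is to add a fairness requirement to a convex learning problem. The requirement concerns decisions, which are signs of scores, and so it is not convex. Many in-processing methods therefore replace it with a convex substitute \cite{goh,zafar}. The hope is for one convex program that is small, certifies the real fairness metric, and loses little against the best fair classifier.

Zhang, Wu, and Wu \cite{zww} pointed out that a substitute can fail in two directions: it may admit unfair classifiers, and it may exclude fair ones. They offered two ways to prevent the first failure. Their \emph{constraint-free criterion} computes the largest risk difference $\RD^+$ of any classifier and dispenses with constraints when $\RD^+$ is below the threshold $\tau$. Otherwise, they tighten surrogate constraints by a calibration inequality, so as to make every feasible score fair. They did not bound the second failure. Later work found defects in many specific relaxations \cite{lohaus,bendekgey}. These findings do not settle whether the approach can work. The non-convexity of the set of fair scores does not settle it either, because the same classifiers can be represented by other scores in another feature space. Indeed, a large enough randomized feature space removes both failures.

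In this paper, we answer the question for all convex formulations of polynomial size whose constraints do not depend on the labels. Let $\omega$ be the mass of the smaller of the two regions of feature space in which one of the groups is over-represented. On every population, overwriting records at random until the constraint-free criterion holds costs
\[
 \omega\,\bigl(1-\tau/\RD^+\bigr)
\]
in surrogate loss. Our main theorem shows that, on a simple population, this cannot be improved by any constant with fewer than quasi-polynomially many features, whatever the features and constraints are. For example, with two equal groups that the features identify and $\tau=0.05$, the best achievable hinge loss is $0.475-o(1)$, although an exactly fair linear classifier has loss zero. We extend the bound to convex penalties and to kernels. For quadratic classifiers we also determine the size needed, up to logarithmic factors in the exponent.

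The results come from one geometric fact. There is a family of exactly fair classifiers such that, in \emph{every} small representation that fits them, a weighted average of their parameters predicts the proxy for the sensitive attribute almost as well as they predict their own labels. A convex set that contains the former must contain the latter.

\section{The Convex Fair Classification Framework}
We first recall the constrained problem of \cite{zww}, and then define what counts as a convex formulation of it.

\subsection{Fair Classification Problem}
A \emph{population} is a joint law of a feature vector $X$, with finite support $\cX\subset\R^d$, and a sensitive attribute $S\in\{s^+,s^-\}$. Write $P_+$ and $P_-$ for the laws of $X$ in the two groups. A \emph{labeling}, or classifier, is a map $y:\cX\to\{-1,1\}$. Its risk difference is
\[
 \RD(y)=P_+(y=1)-P_-(y=1).
\]
Throughout, the surrogate loss $\phi:\R\to[0,\infty)$ is convex and non-increasing, with $\phi(0)=1$ and $\phi(t)\to0$ as $t\to\infty$. The hinge, squared hinge, exponential and base-$2$ logistic losses all qualify.

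Given labels $y$, the problem is to minimize $\E\,\phi(y(X)\ip wX)$ subject to $|\RD(\sign\ip w\cdot)|\le\tau$. We test formulations only on the easiest instances. Let
\[
 \cC=\bigl\{y:\ \RD(y)=0,\text{ and some $w$ has } y(x)\ip wx>0\text{ for all }x\in\cX\bigr\}
\]
be the set of exactly fair linear classifiers. For $y\in\cC$ the problem has value zero at every threshold, so fairness and accuracy are not in conflict.

\subsection{Convex Formulations}
A \emph{feature map of size $D$} is a measurable map $\Phi(x,\xi)\in\R^D$, where the random seed $\xi$ is independent of $(X,S)$. It is \emph{deterministic} if it ignores $\xi$. A parameter $\theta$ gives the score $h_\theta=\ip\theta{\Phi(X,\xi)}$, and an individual is accepted when $h_\theta>0$. We put
\[
 \Loss_y(\theta)=\E\,\phi\bigl(y(X)h_\theta\bigr),\qquad
 \RD(\theta)=\Pr(h_\theta>0\mid s^+)-\Pr(h_\theta>0\mid s^-).
\]

\begin{formulation}\label{for:convex}
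A \emph{$\tau$-fair convex formulation} of size $D$ consists of a feature map of size $D$ and a nonempty convex set $K\subseteq\R^D$ with $|\RD(\theta)|\le\tau$ for all $\theta\in K$. Given labels $y$, it solves
\[
 \min_\theta\ \Loss_y(\theta)\qquad\text{subject to}\quad\theta\in K.
\]
Its \emph{price} is $\max_{y\in\cC}\inf_{\theta\in K}\Loss_y(\theta)$, taken to be zero if $\cC$ is empty. We write $\Pi_D(\tau)$ for the infimum of the prices of all $\tau$-fair convex formulations of size at most $D$.
\end{formulation}

Both $\Phi$ and $K$ may depend on the population in any way. Like demographic parity itself, they do not depend on the labels. The set $K$ may be described by any number of constraints and auxiliary variables, and need not be computable. Fairness of the whole feasible set is the kind of guarantee sought in \cite{zww}. Theorem~\ref{thm:penalty} treats the weaker requirement that only the solutions be fair.

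\section{The Constraint-free Baseline}
Let $A_+=\{x:P_+(x)>P_-(x)\}$ and $A_-=\{x:P_+(x)<P_-(x)\}$. By Theorem~1 of \cite{zww}, every classifier has $|\RD|\le\RD^+:=P_+(A_+)-P_-(A_+)$. No constraint is needed if $\RD^+\le\tau$, so from now on $0\le\tau<\RD^+$.

\begin{definition}
Let $\omega=\min\{\Pr(X\in A_+),\Pr(X\in A_-)\}$. The \emph{baseline price} is
\[
 \Pi^\circ(\tau)=\omega\,\bigl(1-\tau/\RD^+\bigr).
\]
\end{definition}

The criterion can be forced to hold by replacing a fraction $1-\tau/\RD^+$ of the records in the smaller region with random records from the other region. This is a variant of the random repair of Gordaliza et al.\ \cite{gordaliza}. At the other extreme, one can use a separate acceptance probability for each point of $\cX$, as in \cite{dwork}. These two familiar constructions give the following bounds. Proofs that are not given in the text appear in the appendix.

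\begin{theorem}\label{thm:upper}
For every population, $\Pi_d(\tau)\le\Pi^\circ(\tau)$, and this holds already with $K=\R^d$. Moreover, $\Pi_{|\cX|+1}(0)=0$.
\end{theorem}

The second statement shows why a lower bound needs more than an example of non-convexity. Suppose that each group has three equally likely types. For $i=1,2,3$, let the $i$th classifier accept type $1$ of the first group and type $i$ of the second. All three are fair, but the average of their $\pm1$ scores accepts a third of the first group and nobody in the second. Now represent the same classifiers by the scores $\I_{y(x)=1}-U$, with $U$ uniform on $(0,1)$. Every convex combination of these scores is exactly fair. A lower bound has to exclude every such change of representation.

\section{Bounding the Price of Convex Formulations}
Our hard population has one bit that is correlated with the sensitive attribute, and $n$ fair coins.

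\begin{definition}
A \emph{proxy population} with parameters $(n,r)$ is defined as follows. The pair $(S,\sigma)$, with $\sigma\in\{-1,1\}$, has any law for which
\[
 \Delta:=\Pr(\sigma=1\mid s^+)-\Pr(\sigma=1\mid s^-)>0.
\]
The vector $z$ is uniform on $\{-1,1\}^n$ and independent of $(S,\sigma)$. The feature vector $X$ lists the multilinear monomials in $z$ of degree at most $r$, each multiplied once by $\I_{\sigma=1}$ and once by $\I_{\sigma=-1}$.
\end{definition}

Thus $d=2\sum_{i\le r}\binom ni$, and a linear classifier thresholds a polynomial of degree at most $r$ for each value of $\sigma$. We identify $X$ with $(\sigma,z)$. The case $\Delta=1$ is the setting in which the sensitive attribute is available for prediction.

Here $\RD^+=\Delta$ and $\omega=\min\{\Pr(\sigma=1),\Pr(\sigma=-1)\}$. If $a_\pm=\Pr(h_\theta>0\mid\sigma=\pm1)$, then $\RD(\theta)=\Delta(a_+-a_-)$. Hence every score satisfies
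\begin{equation}\label{eq:err}
 \Pr(\sigma h_\theta\le0)\ \ge\ \omega\,(1-a_++a_-)\ =\ \omega\,\bigl(1-\RD(\theta)/\RD^+\bigr).
\end{equation}
A fair score therefore cannot predict $\sigma$ well. The next theorem shows that a combination of the scores of fair classifiers must do so.

\begin{theorem}\label{thm:hull}
For every $\gamma\in(0,1)$ there are $c>0$ and $r_0$, depending only on $\gamma$, with the following property. Take a proxy population with $r\ge r_0$ and $n\ge r^2$, and any feature map of size at most
\[
 T=(2n/r^2)^{cr^2}.
\]
Suppose that each $y\in\cC$ has a parameter $\theta_y$ with $\Loss_y(\theta_y)\le\eps$. Then there are weights $\lambda_y\ge0$ with $0<\sum_y\lambda_y\le\gamma$, and a set $G\subseteq\{-1,1\}^n$ with $\Pr(z\notin G)\le\gamma$, such that $\bar\theta=\sum_y\lambda_y\theta_y$ satisfies
\[
 \E\bigl[\I_{z\in G}\,\phi(\sigma h_{\bar\theta})\bigr]\le\eps+\gamma.
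\]
\end{theorem}

The idea is as follows. A parity of about $r^2$ bits agrees, on most inputs, with the sign of a polynomial of degree $r$. We resolve all the remaining inputs in the same direction, which depends on $\sigma$. Each resulting classifier is the sign of a large oscillating term plus a small common bias, and the oscillating terms of different classifiers are orthogonal. In low dimension the scores cannot correlate with these terms on average, so they can fit the labels only through the bias. The difficulty is that scores may have arbitrary magnitudes. We handle this by shrinking a small fraction of the parameters before averaging. Our main result follows.

\begin{theorem}[The price of convexity]\label{thm:main}
For every $\gamma\in(0,1)$ there are $c>0$ and $r_0$, depending only on $\gamma$, such that for every proxy population with $r\ge r_0$ and $n\ge r^2$, every loss $\phi$ and every $0\le\tau<\RD^+$,
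\[
 \Pi^\circ(\tau)-\gamma\ \le\ \Pi_D(\tau)\ \le\ \Pi^\circ(\tau)
 \qquad\text{whenever}\qquad d\le D\le T=(2n/r^2)^{cr^2}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Take $c$ and $r_0$ from Theorem~\ref{thm:hull} with $\gamma'=\gamma/6$ in place of $\gamma$. Let $(\Phi,K)$ be $\tau$-fair of size at most $T$, and let $\eps$ exceed its price. Choose $\theta_y\in K$ with $\Loss_y(\theta_y)\le\eps$. The point $\bar\theta/\sum_y\lambda_y$ lies in $K$ and makes the same decisions as $\bar\theta$, so $\RD(\bar\theta)\le\tau$. Since $\phi\ge1$ on $(-\infty,0]$, inequality \eqref{eq:err} gives
\[
 \Pi^\circ(\tau)\le\Pr(\sigma h_{\bar\theta}\le0)\le\eps+2\gamma'.\qedhere
\]
\end{proof}

Two choices of $n$ are of particular interest.
\begin{itemize}
\item For $n=r^3$ we have $\log d=\Theta(r\log r)$, so $T=d^{\Omega(\log d/\log\log d)}$. Every formulation of size $d^{o(\log d/\log\log d)}$, and in particular every one of polynomial size, has price at least $\Pi^\circ(\tau)-o(1)$.
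\item For $n=r^2$ the price stays within $\gamma$ of the baseline up to size $2^{cn}$, and it is zero at size $2^{n+1}+1$. The size at which convex formulations overtake the baseline is thus determined up to a polynomial.
\end{itemize}

The theorem also quantifies the two failures described in \cite{zww}. Suppose that a formulation of size at most $T$ excludes no fair linear classifier, in the sense that each $y\in\cC$ has a $\theta\in K$ with $y(X)h_\theta>0$ almost surely. The positive multiples of $K$ form a convex set that makes the same decisions and has price zero. So the formulation can be $\tau$-fair only if $\tau\ge(1-\gamma/\omega)\RD^+$. It certifies essentially no more than is true of every classifier.

One might hope to do better by leaving unfair scores feasible and steering the optimizer away from them.

\begin{formulation}\label{for:penalty}
A \emph{convex penalty method} of size $D$ consists of a deterministic feature map of size $D$ and a convex function $R:\R^D\to[0,\infty]$ with $R(0)=0$, both independent of the labels. Given labels $y$, it returns a solution $\hat\theta_y$ of
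\[
 \min_\theta\ \Loss_y(\theta)+R(\theta).
\]
It is \emph{$\tau$-fair} if $|\RD(\hat\theta_y)|\le\tau$ for every labeling $y$.
\end{formulation}

Up to an additive constant, this covers every proper convex $R$ with $R(\theta)=R(-\theta)$. An example is the covariance constraint of \cite{zafar} combined with any norm regularizer.

\begin{theorem}\label{thm:penalty}
In the setting of Theorem~\ref{thm:main}, every $\tau$-fair convex penalty method of size at most $T$ has
\[
 \max_{y\in\cC}\Loss_y(\hat\theta_y)\ge\Pi^\circ(\tau)-\gamma.
\]
This holds even if the solutions are optimal only up to an additive $\gamma/6$.
\end{theorem}

Finally, we ask how large a formulation must be when the degree is fixed and both the threshold and the price are small.

\begin{theorem}\label{thm:quad}
Take the proxy population with $r=2$, $\Delta=1$ and equal groups, and let $\phi$ be the hinge loss. Let $D(\eps)$ be the least size of an $\eps$-fair convex formulation with price at most $\eps$. There are absolute constants $c,C,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $n\ge\eps^{-2}$,
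\[
 (2\eps^2n)^{c/\eps^2}\ \le\ D(\eps)\ \le\ n^{\eps^{-2}\log^C(1/\eps)}.
\]
The lower bound holds for every loss $\phi$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives $D(n^{-1/2})=2^{\Theta(n)}=2^{\Theta(\sqrt d)}$.

\section{Related Work}
Convex and convex-concave substitutes for fairness constraints were developed in \cite{goh,zafar,zww}, the last building on the calibration theory of \cite{bjm}. Lohaus et al.\ \cite{lohaus} showed that several relaxations are satisfied by very unfair classifiers. Bendekgey and Sudderth \cite{bendekgey} found degeneracies of surrogates for flexible models. Song et al.\ \cite{song} characterize consistency of surrogates for a fairness-penalized risk over all measurable scores. These works study given forms of surrogate. To our knowledge, no earlier lower bound covers all convex fairness constraints over all feature maps of bounded size.

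Woodworth et al.\ \cite{woodworth} proved that hinge-loss learning under equalized odds is hard, assuming that random XOR formulas are hard to refute. Our bounds need no assumption, and concern the size of a formulation, in the spirit of extension complexity \cite{yannakakis}. Inequality \eqref{eq:err} is a case of the familiar trade-off between parity and accuracy on unfair labels \cite{zhao}, and limitations of fair representations are studied in \cite{lechner}. In our setting the labels are fair, and the price disappears when the size is unrestricted.

Lower bounds for convex learning over arbitrary features, without fairness constraints, appear in \cite{dls,kms}. Our labels are linearly separable, so the obstruction here is different. The proof follows the pattern of Forster's sign-rank bound \cite{forster} and of the smooth dual witnesses of Razborov and Sherstov \cite{rs}, but uses it to locate a point in a convex hull. In place of Forster's normalization we use the leverage-score reweighting of Cohen et al.\ \cite{cohen}. Approximating parity by the sign of a polynomial of square-root degree is due to Aspnes et al.\ \cite{abfr}, and a related construction for approximate sign-rank appears in \cite{bindua}. Polynomial thresholds that hide from low-degree tests also underlie the statistical query bounds of Diakonikolas and Kane \cite{dk}. The upper bound in Theorem~\ref{thm:quad} uses approximation by noise smoothing \cite{kos,fkv} and Kane's noise sensitivity bound \cite{kane}.

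\section{Conclusions}
We determined the worst-case price of guaranteeing demographic parity by a convex formulation of polynomial size. It equals the price of corrupting the records until the constraint-free criterion holds. Larger formulations can remove the price, and we located the size at which they do so.

The results bound the surrogate loss, which is what these programs minimize and what their accuracy guarantees rest on. They do not bound the $0$-$1$ error of the output, and they are not bounds on running time. In particular, they leave room for methods that measure the real risk difference of candidate solutions and adapt to it \cite{agarwal,lohaus}. They do not cover constraints that depend on the labels, such as equalized odds. Whether some population forces size $\exp(d^{\Omega(1)})$ at a constant threshold and a constant price is left open here.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
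\begin{proof}
By symmetry, assume $\omega=\Pr(X\in A_+)$. Write $P_+-P_-=\RD^+(Q_+-Q_-)$, where $Q_\pm$ is a probability measure on $A_\pm$. Let $\rho=1-\tau/\RD^+$. If $X\in A_+$, then with probability $\rho$ let $\widetilde X$ be an independent draw from $Q_-$. In all other cases let $\widetilde X=X$. The laws of $\widetilde X$ in the two groups differ by
\[
 \RD^+(Q_+-Q_-)-\rho\,\RD^+Q_++\rho\,\RD^+Q_-=\tau\,(Q_+-Q_-).
\]
So every classifier of $\widetilde X$ has $|\RD|\le\tau$.

Put $\Phi=\mu\widetilde X$ on replaced records, where $\mu>0$, and $\Phi=X$ on the others. The sign of $h_\theta$ depends only on $\widetilde X$, so $K=\R^d$ is $\tau$-fair. Fix $\gamma>0$. For each $y\in\cC$ choose $\theta_y$ with $\phi(y(x)\ip{\theta_y}x)\le\gamma$ on $\cX$. Since $\cC$ and $\cX$ are finite and $\phi$ is continuous, we can then choose $\mu$ so small that $\phi(\pm\mu\ip{\theta_y}x)\le1+\gamma$ for all $y$ and $x$. The price is at most $\rho\omega+\gamma$, and $\gamma$ was arbitrary.

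For the second statement, take parameters $(g,t)\in\R^\cX\times\R$ and the score $g(X)-tU$, with $U$ uniform on $(0,1)$. Let
\[
 K=\{(g,t):\ t>0,\ 0\le g\le t,\ \E_{P_+}g=\E_{P_-}g\}.
\]
The point $x$ is accepted with probability $g(x)/t$, so this convex set is $0$-fair. For $y\in\cC$ the parameter $(t\I_{y=1},t)$ is feasible. Its margin is $tU$ or $t(1-U)$, so its loss tends to zero as $t\to\infty$ by dominated convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:hull}}
We need three lemmas. The first is a form of the reweighting lemma of \cite{cohen}, and we include a proof.

\begin{lemma}\label{lem:trim}
Let $\theta_1,\dots,\theta_N\in\R^D$ and $\beta\in(0,1)$. There is $b\in[0,1]^N$, with at most $\beta N$ entries different from $1$, such that every vector $v$ in the subspace $V=\{(b_i\ip{\theta_i}u)_{i\le N}:u\in\R^D\}$ satisfies
\[
 \|v\|_2\le\sqrt{D/(\beta N)}\;\|v\|_1.
\]
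\end{lemma}

\begin{proof}
Let $\alpha=D/(\beta N)$ and fix $t>0$. For $w\in[0,1]^N$ put
\[
 M(w)=tI+\sum_iw_i\theta_i\theta_i^\top,\qquad \ell_i(w)=w_i\,\theta_i^\top M(w)^{-1}\theta_i.
\]
The set of $w$ with $\ell_i(w)\le\alpha$ for all $i$ is compact and contains $0$. Choose $w$ in it that maximizes $\sum_iw_i$. Increasing $w_i$ does not increase $\ell_j$ for any $j\ne i$. Hence $w_i<1$ implies $\ell_i(w)=\alpha$. Since $\sum_i\ell_i(w)=\operatorname{tr}(I-tM(w)^{-1})\le D$, at most $D/\alpha=\beta N$ indices have $w_i<1$. By Cauchy--Schwarz, for all $i$ and $u$,
\[
 w_i\ip{\theta_i}u^2\le\ell_i(w)\,u^\top M(w)u\le\alpha\Bigl(t\|u\|_2^2+\sum_jw_j\ip{\theta_j}u^2\Bigr).
\]
Let $t\to0$ along a sequence on which $w$ converges and the set $\{i:w_i<1\}$ is constant. Let $b_i$ be the limit of $\sqrt{w_i}$. Then $\|v\|_\infty\le\sqrt\alpha\,\|v\|_2$ on $V$, and the claim follows from $\|v\|_2^2\le\|v\|_\infty\|v\|_1$.
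\end{proof}

The second lemma is the core of the argument. Its conclusion holds for all $u\in\R^D$ at once, which is why the feature map may be unbounded and randomized.

\begin{lemma}\label{lem:avg}
Let $\delta>0$ and $0<\beta\le1/2$. Let $f_1,\dots,f_N$ be functions on $\{-1,1\}^n$ with $\beta\le|f_i|\le1-\beta$ everywhere. Suppose that the functions $e_i=f_i+\delta$ satisfy $\E e_i^2\le1$, and $\E e_ie_j=0$ for $i\neq j$. Let $\theta_1,\dots,\theta_N\in\R^D$, where $D^2\le\beta^4N$.

Then there are $b\in[0,1]^N$, with at most $\beta N$ entries different from $1$, and a set $G_0$ with $\Pr(z\notin G_0)\le\beta$, such that $\bar\theta=\frac\delta N\sum_ib_i\theta_i$ satisfies
\begin{equation}\label{eq:avg}
 \phi\bigl(-\ip{\bar\theta}u\bigr)\le\frac1N\sum_i\phi\bigl(\sign(f_i(z))\ip{\theta_i}u\bigr)+\frac1N\sum_i\bigl(1-|f_i(z)|\bigr)+2\beta
\end{equation}
for all $z\in G_0$ and all $u\in\R^D$.
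\end{lemma}

\begin{proof}
Take $b$ and $V$ from Lemma~\ref{lem:trim}. Let $H$ be the orthogonal projection of $\R^N$ onto $V$, and let $e(z)=(e_i(z))_{i\le N}$. By orthogonality,
\[
 \E\|He(z)\|_2^2=\sum_iH_{ii}\,\E e_i^2\le\dim V\le D.
\]
Let $G_0=\{z:\|He(z)\|_2^2\le D/\beta\}$. Markov's inequality gives $\Pr(z\notin G_0)\le\beta$. For $z\in G_0$ and $v\in V$,
\begin{equation}\label{eq:small}
 |\ip{e(z)}v|\le\|He(z)\|_2\|v\|_2\le\frac D{\beta\sqrt N}\|v\|_1\le\beta\|v\|_1.
\end{equation}

Fix $z\in G_0$ and $u$, and define
\[
 v_i=b_i\ip{\theta_i}u,\qquad s_i=\sign(f_i(z))\ip{\theta_i}u,\qquad p_i=b_i\bigl(|f_i(z)|-\beta\sign(s_i)\bigr),
\]
with either sign when $s_i=0$. Then $v\in V$ and $0\le p_i\le1$. By \eqref{eq:small},
\[
 \sum_ip_is_i=\sum_if_i(z)v_i-\beta\|v\|_1=\ip{e(z)}v-\beta\|v\|_1-\delta\sum_iv_i\le-N\ip{\bar\theta}u.
\]
Now use that $\phi$ is non-increasing, and apply Jensen's inequality with weight $p_i/N$ on $s_i$ and the remaining weight on $0$:
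\[
 \phi\bigl(-\ip{\bar\theta}u\bigr)\le\phi\Bigl(\frac1N\sum_ip_is_i\Bigr)\le\frac1N\sum_ip_i\phi(s_i)+1-\frac1N\sum_ip_i.
\]
Finally, $p_i\phi(s_i)\le\phi(s_i)$ and $\sum_ip_i\ge\sum_ib_i(|f_i(z)|-\beta)\ge\sum_i|f_i(z)|-2\beta N$.
\end{proof}

For a set $B$ of $2m$ coordinates let $J_B=\frac12\sum_{i\in B}z_i$. This is an integer in $[-m,m]$. We have $\E J_B^2=m/2$ and $(-1)^{J_B}=(-1)^m\prod_{i\in B}z_i$. In particular, $J_B$ is even with probability $1/2$.

\begin{lemma}\label{lem:pack}
Among any $n'\ge2m$ coordinates there is a nonempty family of at least $(n'/(16m))^m$ sets $B$ of size $2m$ such that, for every polynomial $W$ of degree at most $m$, the functions $(-1)^{J_B}W(J_B)$ are pairwise orthogonal.
\end{lemma}

\begin{proof}
Choose sets greedily so that any two share fewer than $m$ elements. Each choice rules out at most $\binom{2m}m\binom{n'-m}m$ sets, itself included. Since $\binom{n'}{2m}\binom{2m}m=\binom{n'}m\binom{n'-m}m$, we obtain at least $\binom{n'}m/\binom{2m}m^2\ge(n'/(16m))^m$ sets. Each monomial in the multilinear expansion of $(-1)^{J_B}W(J_B)$ uses only coordinates of $B$, and at least $m$ of them. So two of these functions have no monomial in common.
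\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
\emph{Step 1: parameters.} Fix an integer $L$ with $\kappa:=2^{-L}\le\gamma/8$. Put
\[
 c=\kappa^2/200,\qquad m=\lfloor(\kappa r/5)^2\rfloor,\qquad k=\lfloor\kappa m\rfloor,\qquad t=2\lceil\sqrt m/\kappa\rceil.
\]
Throughout, $r$ is large in terms of $\kappa$. Then
\[
 4cr^2\le m\le r^2/64,\quad k\ge\kappa m/2\ge1,\quad t+2<m,\quad L+2t+2\le r,\quad L\le n/2.
\]
Apply Lemma~\ref{lem:pack} to the coordinates $L+1,\dots,n$. Since $(n-L)/(16m)\ge2n/r^2$, we get a family $\mathcal B$ of at least $N_0:=(2n/r^2)^m$ sets. Note that $N_0\ge T^4$ and $N_0\ge2^m$.

\smallskip
\emph{Step 2: the functions $f_B$.} Let $W(j)=(1-j^2/m^2)^k$. It has degree $2k\le m$. On $[-m,m]$ it takes values in $[0,1]$ and is strictly decreasing in $|j|$. Define
\[
 \delta=(1-2\kappa)\frac{W(t)+W(t+2)}2,\qquad\beta=(1-2\kappa)\frac{W(t)-W(t+2)}2,
\]
\[
 e_B=(1-2\kappa)(-1)^{J_B}W(J_B),\qquad f_B=e_B-\delta.
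\]
The functions $e_B$ are pairwise orthogonal and bounded by $1$. Also $W(t)\le\exp(-kt^2/m^2)\le e^{-2/\kappa}\le\kappa$, so $0<\beta\le\delta\le\kappa$.

Recall that $t$ is even. If $J_B$ is even and $|J_B|\le t$, then $f_B\ge\beta$. If $J_B$ is even and $|J_B|\ge t+2$, then $f_B\le-\beta$. If $J_B$ is odd, then $f_B\le-\delta\le-\beta$. In all cases $|f_B|\le1-2\kappa+\delta\le1-\beta$.

Bernoulli's inequality gives $\E W(J_B)\ge1-k/(2m)\ge1-\kappa/2$. Therefore
\begin{equation}\label{eq:mass}
 \E|f_B|\ge(1-2\kappa)(1-\kappa/2)-\delta\ge1-4\kappa.
\end{equation}
As $r\to\infty$ we have $W(t)\to e^{-4/\kappa}>0$, while
\[
 \frac{W(t+2)}{W(t)}=\Bigl(1-\frac{4t+4}{m^2-t^2}\Bigr)^k\le1-\frac4{m^2}.
\]
Hence $\beta\ge m^{-3}$ for large $r$.

\smallskip
\emph{Step 3: exactly fair classifiers.} The polynomial
\[
 F_B=-\prod_{j\text{ even},\ |j|\le t}\Bigl((J_B-j)^2-\tfrac12\Bigr)
\]
has degree $2t+2$ and has the same sign as $f_B$ everywhere. Let $q=\Pr(F_B>0)$. By Chebyshev's inequality,
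\[
 0\le\tfrac12-q\le\Pr(|J_B|>t)\le\kappa^2/8.
\]
We correct this small imbalance on the event $E=\{z_1=\dots=z_L=1\}$, which has probability $\kappa$ and is independent of the coordinates in $B$.

Put $q'=q+(\frac12-q)/\kappa$. It lies in $[0,1]$ and is an integer multiple of $4^{-m}$. Let $N_B$ be the integer whose binary digits are $(1+z_i)/2$ for $i\in B$. It is an affine function of $z$, and is uniform on $\{0,\dots,4^m-1\}$. The polynomial
\[
 F'_B=(1-\I_E)F_B+\I_E\cdot\bigl(4^mq'-\tfrac12-N_B\bigr)
\]
has degree at most $L+2t+2\le r$ and never vanishes. It is positive with probability $(1-\kappa)q+\kappa q'=\frac12$. Define
\[
 y_B(\sigma,z)=-\sigma\,\sign F'_B(z).
\]
This linear classifier accepts with probability $\frac12$ for each value of $\sigma$, so $y_B\in\cC$. For $z\notin E$ it equals $-\sigma\sign f_B(z)$.

\smallskip
\emph{Step 4: averaging.} We use any $N\ge N_0/T$ of the sets in $\mathcal B$. Here all of them could be used; the extra freedom serves Appendix~\ref{app:other}. We have $N\ge N_0^{3/4}$, so for large $r$,
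\[
 \beta^4N\ge m^{-12}\,2^{m/4}\,N_0^{1/2}\ge T^2.
\]
Thus Lemma~\ref{lem:avg} applies to the functions $f_B$ and the parameters $\theta_{y_B}$. The coefficients of the resulting $\bar\theta$ are nonnegative, and their sum lies in $[(1-\beta)\delta,\delta]\subset(0,\gamma]$.

Let $G=G_0\setminus E$, so that $\Pr(z\notin G)\le2\kappa\le\gamma$. For $z\in G$, take $u=-\sigma\Phi(X,\xi)$ in \eqref{eq:avg}:
\[
 \phi(\sigma h_{\bar\theta})\le\frac1N\sum_B\phi\bigl(y_B(X)h_{\theta_{y_B}}\bigr)+\frac1N\sum_B\bigl(1-|f_B(z)|\bigr)+2\beta.
\]
The right-hand side is nonnegative for every $z$. Taking expectations and using \eqref{eq:mass}, we obtain
\[
 \E\bigl[\I_{z\in G}\,\phi(\sigma h_{\bar\theta})\bigr]\le\eps+4\kappa+2\beta\le\eps+\gamma.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:penalty}}
\begin{proof}
Let $\gamma'=\gamma/6$ and $\eps=\max_{y\in\cC}\Loss_y(\hat\theta_y)$. Apply Theorem~\ref{thm:hull}, with $\gamma'$ in place of $\gamma$, to the parameters $\hat\theta_y$. Comparing $\hat\theta_y$ with $\theta=0$ gives $R(\hat\theta_y)\le1+\gamma'\le2$. Since $R$ is convex and $R(0)=0$,
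\[
 R(\bar\theta)\le\sum_y\lambda_yR(\hat\theta_y)\le2\gamma'.
\]

Define $y^*=\sigma$ when $z\in G$. When $z\notin G$, let $y^*$ be the decision of $\bar\theta$. This is a labeling because the feature map is deterministic. Outside $G$ the loss of $\bar\theta$ is at most $\phi(0)=1$, so $\Loss_{y^*}(\bar\theta)\le\eps+2\gamma'$. The output $\theta^*=\hat\theta_{y^*}$ therefore satisfies
\[
 \Loss_{y^*}(\theta^*)\le\Loss_{y^*}(\bar\theta)+R(\bar\theta)+\gamma'\le\eps+5\gamma'.
\]
It follows that $\Pr(\sigma h_{\theta^*}\le0)\le\eps+6\gamma'$. The method is $\tau$-fair, so \eqref{eq:err} gives $\Pi^\circ(\tau)\le\eps+\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:quad}}
\begin{proof}
\emph{Lower bound.} Let $m$ be the largest odd integer at most $(170\eps)^{-2}$. Take the family of Lemma~\ref{lem:pack} on all $n$ coordinates. It has $N\ge(1000\,\eps^2n)^m$ sets. Since $m$ is odd,
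\[
 W(j)=\frac{\sin(m\arcsin(j/m))}{j}
\]
is a polynomial of degree $m-1$. It satisfies $W(0)=1$ and $0<W(\pm1)\le1$, and $|W(j)|\le\frac12$ for $2\le|j|\le m$. Put
\[
 e_B=\tfrac49(-1)^{J_B}W(J_B),\qquad\delta=\tfrac13,\qquad f_B=e_B-\delta.
\]
Then $\frac19\le|f_B|\le\frac79$, and $f_B>0$ exactly when $J_B=0$. So $\sign f_B=\sign(\frac12-J_B^2)$ is a quadratic classifier. Its acceptance rate is
\[
 q=\binom{2m}m4^{-m}\ge\frac1{2\sqrt m}\ge85\eps.
\]
Fix one set $B_0$ of the family. Let $y_B=\sign f_{B_0}(z)$ when $\sigma=1$, and $y_B=\sign f_B(z)$ when $\sigma=-1$. Then $y_B\in\cC$.

Suppose that an $\eps$-fair formulation with price at most $\eps$ has size $D\le\eps^2\sqrt N$. Choose $\theta_B\in K$ with $\Loss_{y_B}(\theta_B)\le2\eps$. Let $\Lambda=\frac1N\sum_B\phi(y_B(X)h_{\theta_B})$, so that $\E[\Lambda\mid\sigma]\le4\eps$. Apply Lemma~\ref{lem:avg} with $\beta=\eps\le\frac1{36}$, and let $a_\pm$ be the acceptance rates of $\bar\theta$.

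If $\sigma=-1$, $z\in G_0$ and $h_{\bar\theta}>0$, then \eqref{eq:avg} with $u=\Phi(X,\xi)$ gives $1\le\Lambda+\frac89+\frac1{18}$, so $\Lambda\ge\frac1{18}$. Markov's inequality yields $a_-\le\eps+72\eps$.

If $\sigma=1$, $J_{B_0}=0$ and $h_{\bar\theta}\le0$, then all the labels equal $1$ and $\sum_Bb_Bh_{\theta_B}\le0$. Jensen's inequality gives $\sum_Bb_B\phi(h_{\theta_B})\ge\sum_Bb_B\ge N/2$, so $\Lambda\ge\frac12$. Hence $a_+\ge q-8\eps$.

Thus $\RD(\bar\theta)\ge q-81\eps>\eps$. But a positive multiple of $\bar\theta$ lies in $K$, which is a contradiction. For small $\eps$ we conclude that
\[
 D(\eps)>\eps^2(1000\,\eps^2n)^{m/2}\ge(2\eps^2n)^{m/2}\ge(2\eps^2n)^{c/\eps^2}.
\]

\smallskip
\emph{Upper bound.} The parameters are the coefficients of two multilinear polynomials $g_1,g_{-1}$ of degree at most $k$, and one coordinate fixed to $1$. With $U$ uniform on $(0,1)$, the score is
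\[
 h=\frac{g_\sigma(z)-U}{\mu(U)},\qquad\mu(U)=\max\bigl\{\min(U,1-U),\,\eps/2\bigr\}.
\]
The set $K$ is given by the convex constraints
\[
 \E g_1=\E g_{-1},\qquad\E\operatorname{dist}\bigl(g_\sigma(z),[0,1]\bigr)\le\eps/2\quad(\sigma=\pm1).
\]
The acceptance probability at $(\sigma,z)$ is $g_\sigma(z)$ clipped to $[0,1]$. Its mean over $z$ is within $\eps/2$ of $\E g_\sigma$, so $K$ is $\eps$-fair.

Let $y\in\cC$ and $I_\sigma(z)=\I_{y(\sigma,z)=1}$. Where $y=1$, the hinge loss is at most $\I_{1-U<\eps/2}+|g_\sigma-1|/\mu(U)$. Where $y=-1$, it is at most $\I_{U<\eps/2}+|g_\sigma|/\mu(U)$. Since $\E[1/\mu(U)]=2+2\ln(1/\eps)$,
\begin{equation}\label{eq:hinge}
 \Loss_y\le\eps/2+\bigl(2+2\ln(1/\eps)\bigr)\max_\sigma\E|g_\sigma-I_\sigma|.
\end{equation}

Let $z'$ be obtained from $z$ by flipping each bit independently with probability $\nu$. Kane \cite[Corollary~3]{kane} proved that a threshold function of degree two has
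\[
 \Pr\bigl(I_\sigma(z)\ne I_\sigma(z')\bigr)\le C_0\sqrt\nu\,\log^{C_0}(1/\nu)
\]
for small $\nu$, with $C_0$ absolute. The function $\widetilde I_\sigma(z)=\E[I_\sigma(z')\mid z]$ takes values in $[0,1]$, and $\E|\widetilde I_\sigma-I_\sigma|$ equals this probability.

Let $g_\sigma$ be the part of $\widetilde I_\sigma$ of degree at most $k=\lceil\nu^{-1}\ln(1/\eps)\rceil$. Smoothing multiplies the coefficients of degree $j$ by $(1-2\nu)^j$. So Parseval's identity gives $\E|g_\sigma-\widetilde I_\sigma|\le(1-2\nu)^k\le\eps^2$. Also $\E g_\sigma=\E I_\sigma$, which does not depend on $\sigma$ because $y$ is fair. Hence $(g_1,g_{-1})$ is feasible. Taking $\nu=\eps^2/\log^{C_1}(1/\eps)$ with a large constant $C_1$ makes \eqref{eq:hinge} at most $\eps$. The size is at most $2(n+1)^k+1$, as required.
\end{proof}

\section{Other Formulations and Fairness Notions}\label{app:other}
We keep the setting of Theorem~\ref{thm:main}. The notation is that of the proof of Theorem~\ref{thm:hull}, applied with $\gamma/6$, so $\kappa\le\gamma/48$.

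\paragraph{Unions of convex sets.} The lower bound persists if the learner has up to $T$ different $\tau$-fair formulations, each of size at most $T$, and chooses the best one after seeing the labels. One of them is chosen for at least $N_0/T$ of the sets $B$, which is all that Step~4 requires. This covers searches over grids of $\tau$-fair formulations, and mixed-integer convex formulations with up to $\log_2T$ binary variables.

\paragraph{Kernels.} The lower bound also holds if $\Phi$ takes values in the unit ball of any Hilbert space and $K$ lies in the ball of radius $T$, with $r_0$ now depending on $\phi$ as well. Use all $N\ge T^4$ sets, and put $\bar\theta=\frac\delta N\sum_B\theta_{y_B}$. By orthogonality,
\[
 \E\Bigl\|\frac1N\sum_Be_B(z)\theta_{y_B}\Bigr\|^2\le\frac{T^2}N\le T^{-2}.
\]
So this vector has norm at most $T^{-1/2}$ outside a set of probability $1/T$. For $z$ outside that set and outside $E$,
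\[
 \frac1N\sum_B|f_B(z)|\,y_B(X)h_{\theta_{y_B}}\le\sigma h_{\bar\theta}+T^{-1/2}.
\]
If moreover $\sigma h_{\bar\theta}\le0$, then Jensen's inequality, as in Lemma~\ref{lem:avg}, gives
\[
 \phi(T^{-1/2})\le\frac1N\sum_B\Bigl(\phi\bigl(y_B(X)h_{\theta_{y_B}}\bigr)+1-|f_B(z)|\Bigr).
\]
Hence $\Pr(\sigma h_{\bar\theta}\le0)\le\eps+5\kappa+1/T+1-\phi(T^{-1/2})$. This is at most $\eps+\gamma$ for large $r$, and \eqref{eq:err} finishes the proof.

\paragraph{Risk ratio.} Let $\Delta=1$, and suppose that every $\theta\in K$ must satisfy $a_-\ge\varrho\,a_+$ for some $\varrho\in(0,1]$. The four-fifths rule is the case $\varrho=4/5$. Every member of $\cC$ meets this requirement. It implies $1-a_++a_-\ge\varrho$, so the proof of Theorem~\ref{thm:main} shows that every such formulation of size at most $T$ has price at least $\omega\varrho-\gamma$.

\end{document}
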